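# Fixed-Instance Lower Bounds and the Sharp Logarithmic Speedup in Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Xu (2024) showed that $K$ offline trajectories give suboptimality $\tilde O(K^{-1/2})$ in $d$-rectangular linear robust MDPs with total variation uncertainty. Their matching lower bound uses instances that change with $K$. We determine how far the rate can be improved when the instance is fixed and its reward vector is generic. Without robustness, it improves to $O(1/K)$ for every feature map. With robustness, there are feature maps for which no learner gains more than a power of $\log K$. With $A$ actions, the critical power is exactly $1/q$, where
$$q=\max\{2,\min\{A-1,\,d-2\}\}.$$
With two actions, a nonincreasing sequence is a lower bound for some feature map if and only if it is square summable. Even this gain requires randomized policies: on a fixed family, every learner that returns deterministic policies has rate $K^{-1/2}$ at almost every instance. For semialgebraic or softmax features, randomized policies achieve $\tilde O(1/K)$.

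## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses data from one environment to find a policy that performs well in all nearby environments. A basic model for large state spaces is the $d$-rectangular linear distributionally robust Markov decision process (DRMDP). For total variation (TV) uncertainty, Liu and Xu [1] bounded the suboptimality in this model by $\tilde O(\sqrt d)\,\Phi$, where the uncertainty function $\Phi$ is of order $K^{-1/2}$. They also proved a minimax lower bound $\Omega(\Phi)$ and suggested that the robust problem is harder than the standard one.

Their lower bound uses reward differences that shrink like $K^{-1/2}$. It therefore leaves open what happens when one keeps collecting data from a single problem. In standard linear MDPs the distinction is important, because the typical rate at a fixed problem is $1/K$ [9]. This leads to our question.

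> *How much faster than $K^{-1/2}$ can a robust policy be learned at a fixed, generic instance?*

We formalize genericity by averaging over the reward vector in a small fixed cube. The rewards are known to the learner, and the transitions are arbitrary subject to the coverage assumption of [1]. Our results are as follows.

- **A lower bound for every learner.** Let $(r_K)$ be nonincreasing with $\sum_K K^{-1}(\sqrt K r_K)^q<\infty$. We construct a family, independent of $K$, on which every learner has average suboptimality at least $r_K$ for all large $K$ (Theorem 6.1). The non-robust rate is always $O(1/K)$ (Theorem 4.2). Robustness thus changes the exponent of $K$.
- **A matching upper bound.** For every feature map, the risk $\mathcal R_K$ of a new learner satisfies $\sum_K K^{-1}(\sqrt K\mathcal R_K)^p<\infty$ for all $p>q$ (Theorem 5.1). Hence $q$ is sharp.
- **A separation between deterministic and randomized policies.** At uncertainty level $\rho$, learners that return deterministic policies, including both algorithms of [1], lose order $\rho\Phi$ at almost every instance of a fixed family (Theorem 6.3). Randomized policies achieve $\tilde O(1/K)$ on that family, and for all o-minimally definable features (Theorem 5.2).

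**Table 1.** Dependence on $K$ of the risk (3.3). The last three rows refer to the worst feature map in each class.

| Setting | Features | Policies | Rate |
|---|---|---|---|
| MDP | arbitrary | deterministic | $O(1/K)$ |
| DRMDP | arbitrary or definable | deterministic | $\Theta(K^{-1/2})$ |
| DRMDP | definable | randomized | $\tilde O(1/K)$ |
| DRMDP | arbitrary | randomized | $K^{-1/2}(\log K)^{-1/q}$, in the sense of Corollary 6.2 |

These rates come from the term $\inf_sV(s)$ in the robust Bellman equation. The adversary sends mass to the worst state, and that state can lie on a decision boundary for an open set of instances. We show that protecting it amounts to approximating a Lipschitz function from below by a concave function at scale $K^{-1/2}$. A Lipschitz function can resist such approximation at every scale, but only by amounts that satisfy a summability condition. That condition determines $q$.

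**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(z,R)$ for a closed ball, $e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\mu(V)=\int V\,d\mu$. The density of $N(0,t^2I_d)$ is $\gamma_t$, and $Z\sim N(0,I_d)$. Constants $C$ may depend on $d,H,\kappa,\sigma,p$, defined below. They do not depend on $K$, $\rho$, the state space or the features.

## 2 Most Related Work

**DRMDPs with linear function approximation.** The $d$-rectangular model was studied offline in [1–4], with regularization in [5], and online in [6]. The lower bounds in [1, 5, 6] are minimax bounds, which allow the hard instance to depend on the sample size. So are the tabular bounds of [7] and the recent nonparametric bounds of [8]. We know of no earlier result on the rate of policy learning at fixed generic instances of this model.

**Fast rates and individual rates.** Hu, Kallus and Uehara [9] proved $O(1/K)$ rates in standard offline RL under a margin condition. Our non-robust bound is a variant of theirs in which a random perturbation replaces the margin condition, as in smoothed analysis [10]. Lower bounds at a single distribution are a classical topic in learning theory [11]. Hedging between actions under ambiguity appears in the work of Manski [12].

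**Quantitative differentiation.** Dorronsoro [13] proved that suitably averaged errors of affine approximation to a Lipschitz function are square summable over scales. Following Hytönen and Naor [14], we approximate by the tangent plane of a Gaussian smoothing. We need a one-sided, pointwise estimate that depends on the number of actions, and we prove it in full. Our hard functions adapt two classical examples, the Takagi series and the Sierpiński carpet of positive measure.

## 3 Problem Formulation

**$d$-rectangular linear DRMDPs.** The state space $\mathcal S$ is measurable, the action set $\mathcal A$ has $2\le A<\infty$ elements, and $d,H\ge3$. A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. Rewards and nominal transitions are
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,\qquad P_h^0(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i},$$
where $\theta_h\in[0,1]^d$ is known and the probability measures $\mu_{h,i}$ are unknown. The adversary may replace each $\mu_{h,i}$ by any probability measure within TV distance $\rho\in[0,1]$. Policies are Markov and may be randomized. For a distribution $\nu$ on actions, put $\phi(s,\nu)=\sum_a\nu(a)\phi(s,a)$.

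**Robust Bellman equation.** Let $\mathcal T_\mu V$ be the infimum of $\mu'(V)$ over the TV ball around $\mu$. For bounded $V\ge0$,
$$\mathcal T_\mu V=\rho\inf_sV(s)+\int_0^\infty\big(\mu(V>t)-\rho\big)_+\,dt.\tag{3.1}$$
This is a form of the usual duality [7]. Indeed, $\mu'(V>t)$ equals one for $t<\inf V$ and is always at least $(\mu(V>t)-\rho)_+$. Moving the top $\rho$ mass to a near-minimizer approaches equality.

The robust Bellman equations [1] give $Q_h^\pi=\langle\phi,w_h^\pi\rangle$, where $w^\pi_{h,i}=\theta_{h,i}+\mathcal T_{\mu_{h,i}}V^\pi_{h+1}$ and $V_h^\pi(s)=\langle\phi(s,\pi_h(s)),w_h^\pi\rangle$. Let $w_h$ be the vector for the optimal policy, and define
$$M_s(w)=\max_a\langle\phi(s,a),w\rangle,\qquad m(w)=\inf_sM_s(w).$$
Both functions are known and 1-Lipschitz. We have $V_h^\star(s)=M_s(w_h)$.

**Offline dataset and the learning goal.** The dataset $\mathcal D$ consists of $K\ge H$ independent nominal trajectories. An *environment* $\mathcal E$ specifies the measures $\mu_{h,i}$, a behavior policy and an initial law. As in [1], we require
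$$\mathbb E\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big]\succeq\kappa I\quad\text{for all }h,\tag{3.2}$$
where $\kappa>0$. Let $\mathrm{SubOpt}(\pi,s)=V_1^\star(s)-V_1^\pi(s)$. Fix axis-parallel cubes $\Theta_h\subseteq[0,1]^d$ of side $\sigma>0$, and draw the $\theta_h\in\Theta_h$ independently and uniformly. The risk of a learner and the optimal risk are
$$\mathcal R_K(\hat\pi)=\sup_{\mathcal E,\,s}\ \mathbb E_\theta\,\mathbb E_{\mathcal D}\,\mathrm{SubOpt}(\hat\pi,s),\qquad\mathcal R_K^\star=\inf_{\hat\pi}\mathcal R_K(\hat\pi).\tag{3.3}$$
The features and the cubes do not depend on $K$. An *instance* is a pair $(\mathcal E,\theta)$. The expectation $\mathbb E_{\mathcal D}$ includes any internal randomness of the learner.

## 4 Warmup: Greedy Robust Value Iteration

We first isolate the contribution of the worst state. For a policy $\pi$, define
$$U_h(s)=\langle\phi(s,\pi_h(s)),w_h\rangle,\qquad\Delta_h(s)=V_h^\star(s)-U_h(s),\qquad G_h=m(w_h)-\inf_sU_h(s).$$
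Both $\Delta_h$ and $G_h$ are nonnegative.

**Lemma 4.1 (Two-sided decomposition).** For every policy $\pi$ and state $s$,
$$\rho\sum_{h=2}^HG_h\le\mathrm{SubOpt}(\pi,s)\le\rho\sum_{h=2}^HG_h+\Delta_1(s)+\sum_{h=2}^H\sum_{i=1}^d\mu_{h-1,i}(\Delta_h).$$

We estimate $w_h$ by a sample-split, unpenalized variant of the regression in [1].

**Algorithm 1 (Greedy robust value iteration).** Form $H$ disjoint groups of $\lfloor K/H\rfloor$ trajectories, and set $\hat w_{H+1}=0$. For $h=H,\dots,1$:

1. Let $(\phi_j,s'_j)$ be the step-$h$ features and next states in group $h$. Set $\Lambda=I+\sum_j\phi_j\phi_j^\top$.
2. Let $\hat F_i(t)$ be $e_i^\top\Lambda^{-1}\sum_j\phi_j\mathbb I\{M_{s'_j}(\hat w_{h+1})>t\}$, clipped to $[0,1]$.
3. Set $\hat w_{h,i}=\theta_{h,i}+\rho\,m(\hat w_{h+1})+\int_0^{H-h}(\hat F_i(t)-\rho)_+\,dt$.
4. Let $\hat\pi_h$ be greedy for $\langle\phi,\hat w_h\rangle$.

**Theorem 4.2.** For every feature map, Algorithm 1 satisfies $\mathcal R_K\le C(\rho K^{-1/2}+K^{-1})$.

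**Remark 4.3.** Averaged bounds imply bounds at individual instances. For example, let $\rho=0$ and fix $\mathcal E$ and $s$. Along $K=2^j$, the series $\sum_jj^{-2}2^j\,\mathbb E_{\mathcal D}\mathrm{SubOpt}$ has finite mean over $\theta$. Running the algorithm on the first $2^{\lfloor\log_2K\rfloor}$ trajectories therefore gives $O(\log^2K/K)$ for almost every $\theta$.

## 5 Hedged Robust Value Iteration

**Intuition.** Suppose that two actions at a state $y\in\mathbb R$ have values $\pm(x-y)$, with $x$ unknown. The optimal value $|x-y|$ is smallest at the decision boundary. A greedy policy with threshold $\hat x$ loses $O(|\hat x-x|^2)$ under a bounded state density, but it lowers the minimum value by $|\hat x-x|$. A policy that tosses a fair coin throughout a confidence interval for $x$ has value zero there, and so preserves the minimum.

To generalize this, we find a concave function $g\le m$ on a confidence ball. Since $g\le M_s$, the minimax theorem supplies a mixed action at each state whose value is at least $g$ on the whole ball. Put
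$$\epsilon=K^{-1/2},\qquad R=\epsilon\log K\in[\epsilon,1],\qquad W(u)=1+|u|/\epsilon,\qquad m_t=m*\gamma_t.$$
For $z\in\mathbb R^d$, define
$$\ell_z(w)=m_\epsilon(z)+\langle\nabla m_\epsilon(z),w-z\rangle,\qquad\eta(z)=\max_{w\in B(z,R)}\frac{(\ell_z(w)-m(w))_+}{W(w-z)^{d+3}}.$$
Then $g_z(w)=\ell_z(w)-\eta(z)W(w-z)^{d+3}$ is concave and is at most $m$ on $B(z,R)$.

**Algorithm 2 (Hedged robust value iteration).** Compute $\hat w_1,\dots,\hat w_H$ by Algorithm 1. At step $h$ and state $s$, with $z=\hat w_h$:

1. Let $\mathcal A_s$ be the set of actions that are greedy at $s$ for some $w\in B(z,R)$.
2. Among distributions $\nu$ on $\mathcal A_s$, let $\hat\pi_h(s)$ maximize $\min_{w\in B(z,R)}\{\langle\phi(s,\nu),w\rangle-g_z(w)\}$. Break ties by least Euclidean norm.

From now on, $n=\min\{A-1,d-2\}$ and $q=\max\{2,n\}$.

**Theorem 5.1.** Let $p\ge2$ and $p>n$. For every feature map, Algorithm 2 satisfies
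$$\sum_{K\ge H}\frac1K\big(\sqrt K\,\mathcal R_K\big)^p\le C.$$

The same algorithm is much faster for many familiar features. Call $\phi$ *definable* if $\mathcal S$ is a subset of a Euclidean space and each $\phi(\cdot,a)$ is definable in a common o-minimal expansion of the real field [15]. Semialgebraic maps qualify. By Wilkie's theorem [16], so do ReLU or sigmoid networks with softmax outputs on a semialgebraic domain.

**Theorem 5.2.** If $\phi$ is definable, Algorithm 2 satisfies $\mathcal R_K\le C_\phi\log^3K/K$, where $C_\phi$ may also depend on $\phi$.

Algorithm 2 serves to identify the statistical limit. Computing $\eta$ is a nonconvex problem in dimension $d$, and we do not claim computational efficiency.

## 6 Information-Theoretic Lower Bound

In this section, fix any $d\ge3$, $A\ge2$, $H\ge3$ and
$$0<\rho\le3/4,\qquad0<\kappa\le3/(4d),\qquad0<\sigma\le1/16.$$
A *fixed family* consists of a feature map, reward cubes, and a prior on environments satisfying (3.2). None of these depends on $K$. Rewards are drawn as in (3.3), independently of the environment.

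**Theorem 6.1.** Let $(r_K)$ be positive and nonincreasing, with $\sum_KK^{-1}(\sqrt Kr_K)^q<\infty$. There are a fixed family and a $K_0$ such that the following hold for every learner and every initial state $s$.

1. For all $K\ge K_0$, the prior mean of $\mathbb E_{\mathcal D}\mathrm{SubOpt}(\hat\pi,s)$ is at least $r_K$. In particular, $\mathcal R_K^\star\ge r_K$.
2. On a set of instances of positive prior probability, $\mathbb E_{\mathcal D}\mathrm{SubOpt}(\hat\pi,s)\ge r_K$ for infinitely many $K$.

The state space is an $n$-dimensional cube together with $d+1$ points, and the features are Lipschitz on the cube.

**Corollary 6.2 (The sharp speedup).**

1. If $\beta>1/q$, some fixed family has $\mathcal R_K^\star\ge K^{-1/2}(\log K)^{-\beta}$ for all large $K$.
2. If $0<\beta<1/q$, every feature map has $\mathcal R_K^\star\le K^{-1/2}(\log K)^{-\beta}$ for all $K$ outside a set of logarithmic density zero.
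3. Suppose $A=2$ or $d=3$. A positive nonincreasing sequence $(r_K)$ is an eventual lower bound on $\mathcal R_K^\star$ for some fixed family if and only if $\sum_Kr_K^2<\infty$.

An optimal robust policy can always be chosen deterministic, and [1] restricts attention to such policies. For learning, this restriction rules out any speedup.

**Theorem 6.3.** There is a fixed family with semialgebraic features on which every learner that returns deterministic policies satisfies
$$\limsup_{K\to\infty}\sqrt K\ \mathbb E_{\mathcal D}\mathrm{SubOpt}(\hat\pi,s)\ge\frac{\rho(H-2)}{1000\sqrt\kappa}$$
for almost every instance and every $s$. For the prior mean, the same bound holds with $\liminf$.

**Remark 6.4.** In this family, the optimal values of nominal next states differ by at most $1/2$. The truncated variance weights of [1] therefore equal one, and their uncertainty function satisfies $\limsup_K\sqrt K\,\Phi\le H/\sqrt\kappa$ almost surely. For constant $\rho$, Theorem 6.3 thus shows that their upper bound is tight up to $\tilde O(\sqrt d)$ at individual instances, among learners that return deterministic policies. By Theorem 5.2, randomization improves the rate on the same family to $\tilde O(1/K)$.

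**Ideas behind the hard instances.** A Lipschitz function $f$ is the lower envelope of sufficiently steep cones with vertices on its graph. We represent each cone by a state and its $n+1$ faces by actions. The value of the worst state is then essentially $f(x)$, where $x$ is an unknown transition parameter.

Take two parameters $x,x'$ that the data cannot distinguish, and let $c$ be their midpoint. At state $c$, the value of any mixed action is affine in the parameter and equals $f(c)$ at $c$. The two losses therefore sum to at least $f(x)+f(x')-2f(c)$. It remains to make this second difference large at all scales at once. Oscillations of relative height $t$ use $t^2$ of a finite budget, while isolated dips use $t^n$. The cheaper construction gives $q=\max\{2,n\}$.

## 7 Conclusions

At generic fixed instances, the $K^{-1/2}$ rate of [1] can in general be improved only by a power of $\log K$, and the critical power is $1/q$. This improvement requires randomized policies, whereas greedy policies already achieve $1/K$ in the non-robust problem.

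We have not determined whether Theorem 5.1 holds at the endpoint $p=n\ge2$, and we have not optimized the upper bounds in $d,H,\kappa,\sigma$. The lower bounds rely on the absence of a fail state, which [1] does not assume. A fail state as in [6] would force $G_h=0$.

## Appendix A. Proof of the Suboptimality Upper Bounds

We use four lemmas, proved in Appendix C. Let $\xi_h=\hat w_h-w_h$ and $\mathcal Q=[0,H]^d$. Let $\mathcal G_h$ be the sigma-field generated by the states and actions in $\mathcal D$ and by all reward vectors except $\theta_h$.

**Lemma A.1 (Estimation).** For all $j\ge1$, $(\mathbb E|\xi_h|^j)^{1/j}\le C\sqrt j\,\epsilon$. Also $\mathbb P(|\xi_h|>R)\le C/K$. Given $\mathcal G_h$, the error $\xi_h$ is fixed, and each of $w_h,\hat w_h$ is uniform on a cube of side $\sigma$ in $\mathcal Q$.

**Lemma A.2 (Averaging).** Let $w$ be uniform on a cube of side $\sigma$.

(a) If $F$ is 1-Lipschitz, then $u\mapsto\mathbb EF(w+u)$ has a $C$-Lipschitz gradient.

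(b) Let $L_s(w,r)$ be the largest value of $M_s(w)-\langle\phi(s,a),w\rangle$ over actions $a$ that are greedy at $s$ for some point of $B(w,r)$. Then $\mathbb EL_s(w,r)\le Cr^2$.

**Lemma A.3 (One-sided affine approximation).** If $p\ge2$ and $p>n$, then $\int_{\mathcal Q}\eta\le CR^2+C\epsilon B_K$, where $B_K\ge0$ and $\sum_KB_K^p/K\le C$.

**Lemma A.4 (Definable features).** If $\phi$ is definable, then $\int_{\mathcal Q}\eta\le C_\phi R^2\log K$.

### A.1 Proof of Theorem 4.2

The greedy policy has $\Delta_h(s)\le L_s(w_h,|\xi_h|)$. Condition on $\mathcal G_h$ and apply Lemmas A.1 and A.2(b) to get $\mathbb E\Delta_h(s)\le C/K$ for every $s$. Also $U_h(s)\ge M_s(w_h)-2|\xi_h|$, so $\mathbb EG_h\le C\epsilon$. The measures $\mu_{h,i}$ do not depend on $\theta$, so Lemma 4.1 and Fubini's theorem finish the proof. ∎

### A.2 Proof of Theorems 5.1 and 5.2

Write $z=\hat w_h$, $w=w_h$ and $\xi=\xi_h$. The event $|\xi|>R$ contributes at most $C/K$ to both $\mathbb E\Delta_h(s)$ and $\mathbb EG_h$. We work on its complement, which is $\mathcal G_h$-measurable.

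**Step 1: the loss at a given state.** The policy is supported on $\mathcal A_s$, so $\Delta_h(s)\le L_s(w,2R)$. Hence $\mathbb E\Delta_h(s)\le CR^2$.

**Step 2: the loss at the worst state.** The payoff in Algorithm 2 is linear in $\nu$ and convex on the ball. By the minimax theorem, its value is $\min_{B(z,R)}(M_s-g_z)\ge0$. Thus $U_h(s)\ge g_z(w)$ for all $s$, and
$$G_h\le m(z-\xi)-\ell_z(z-\xi)+\eta(z)W(\xi)^{d+3}.$$
Let $\bar m(u)=\mathbb E[m(z+u)\mid\mathcal G_h]$. The first two terms together have conditional mean
$$\bar m(-\xi)-\mathbb E_Z\bar m(\epsilon Z)+\langle\mathbb E_Z\nabla\bar m(\epsilon Z),\xi\rangle\le C(|\xi|^2+\epsilon^2).$$
The inequality follows from Lemma A.2(a), because the left side vanishes for affine $\bar m$. The last term has conditional mean at most $\sigma^{-d}W(\xi)^{d+3}\int_{\mathcal Q}\eta$.

Lemmas A.1 and 4.1 now give $\mathcal R_K\le CR^2+C\int_{\mathcal Q}\eta$. Since $\sum_KK^{-1}(\sqrt KR^2)^p<\infty$, the theorems follow from Lemmas A.3 and A.4. ∎

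## Appendix B. Proof of the Information-Theoretic Lower Bound

### B.1 Construction of Hard Instances

The construction works for any integer $1\le n\le\min\{A-1,d-2\}$. We use the largest value for Theorem 6.1 and $n=1$ for Theorem 6.3. Let $f:\mathbb R^n\to[-1/2,0]$ be 1-Lipschitz for $\|\cdot\|_\infty$.

Label the actions $0,\dots,A-1$. Define $v_a\in\mathbb R^n$ by $v_a=e_a$ for $1\le a\le n$ and $v_a=-\mathbf 1$ otherwise. Then
$$\max_a\langle v_a,u\rangle\ge\|u\|_\infty/n.\tag{B.1}$$
Indeed, the maximum $N$ is nonnegative. Every $u_i\le N$, and $-\sum_ju_j\le N$ gives $u_i\ge-nN$.

**Features.** Write $\mathrm{lo}=n+1$ and $\mathrm{hi}=n+2$. The states are $o_0,\dots,o_d$ and the points $y\in[-1/4,1/4]^n$. Set $\phi(o_0,a)=(e_{\rm lo}+e_{\rm hi})/2$. For $j\ge1$, set $\phi(o_j,0)=e_{\rm hi}$, and $\phi(o_j,a)=e_j$ for $a\ne0$. On the cube, set
$$\phi_i(y,a)=\frac{1+v_{a,i}}{4n}\quad(i\le n),\qquad\phi_{\rm hi}(y,a)=\frac{n+f(y)/n-\langle v_a,y\rangle}{4n}.$$
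These entries are nonnegative and sum to at most $1/2+5/16$. Put the remaining mass on coordinate $\mathrm{lo}$.

**Rewards and transitions.** The reward cubes are given by $\theta_{h,\rm hi}\in[1-\sigma,1]$ and $\theta_{h,i}\in[0,\sigma]$ for $i\ne\mathrm{hi}$. Let $\upsilon$ be uniform on $\{o_1,\dots,o_d\}$, and set
$$\mu_{h,i}=\zeta_{h,i}\,\upsilon+(1-\zeta_{h,i})\,\delta_{o_0}.$$
Under the prior, the $\zeta_{h,i}$ with $i\le n$ are independent and uniform on $[3/4,7/8]$. All others equal $3/4$.

**Data.** The initial law is $\upsilon$. The behavior policy plays action $1$ with probability $4d\kappa/3$ and action $0$ otherwise. At each step, each pair $(o_j,1)$ with $j\ge1$ has probability in $[\kappa,4\kappa/3]$. Hence (3.2) holds.

**Values.** Put $D_h=\theta_{h,\rm hi}-\theta_{h,\rm lo}\in[7/8,1]$ and $D_{H+1}=0$. We claim that
$$w_{h,i}-w_{h,\rm lo}=\theta_{h,i}-\theta_{h,\rm lo}+(\zeta_{h,i}-3/4)D_{h+1}/2.\tag{B.2}$$
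This is clear for $h=H$. If it holds at step $h$, then $w_{h,\rm hi}$ is the largest coordinate of $w_h$. So $V_h^\star(o_j)=V_h^\star(o_0)+D_h/2$ for every $j\ge1$. Since $\zeta_{h-1,i}\ge\rho$, formula (3.1) gives
$$\mathcal T_{\mu_{h-1,i}}V_h^\star=\rho\,m(w_h)+(1-\rho)V_h^\star(o_0)+(\zeta_{h-1,i}-\rho)D_h/2,$$
which proves (B.2) at step $h-1$.

Define $x_h\in\mathbb R^n$ by $x_{h,i}=(w_{h,i}-w_{h,\rm lo})/D_h$. Then $\|x_h\|_\infty\le1/7$. For $h<H$, given all parameters except $\zeta_h$, the vector $x_h$ is uniform on a cube of side at least $7/128$. Direct substitution gives
$$Q_h^\star(y,a)=w_{h,\rm lo}+\frac{D_h}{4n}\Big(n+\langle\mathbf 1,x_h\rangle+\frac{f(y)}n+\langle v_a,x_h-y\rangle\Big).$$
By (B.1) and the Lipschitz property, $y=x_h$ minimizes $V_h^\star$ over the cube. Its value is at most $w_{h,\rm lo}+2D_h/7<V_h^\star(o_0)$. So $x_h$ is a worst state in all of $\mathcal S$.

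For a mesh size $\delta\le1/8$, let $c(x)$ be the center of the cell of the grid $\delta\mathbb Z^n$ that contains $x$. Let $x'=2c(x)-x$. With $c=c(x)$, define
$$Y_h(\pi,x)=\Big(f(x)-f(c)-n\big\langle\mathbb E_{a\sim\pi_h(c)}v_a,\ x-c\big\rangle\Big)_+.$$
We have $G_h\ge(V_h^\star(x_h)-U_h(c(x_h)))_+=D_hY_h(\pi,x_h)/(4n^2)$. Lemma 4.1 therefore yields
$$\mathrm{SubOpt}(\pi,s)\ge\frac{7\rho}{32n^2}\sum_{h=2}^{H-1}Y_h(\pi,x_h).\tag{B.3}$$
The linear terms at $x$ and $x'$ cancel, so every policy satisfies
$$Y_h(\pi,x)+Y_h(\pi,x')\ge\big(f(x)+f(x')-2f(c(x))\big)_+.\tag{B.4}$$

### B.2 Proof of Theorem 6.1

We need two more lemmas, also proved in Appendix C.

**Lemma B.1 (Pairing).** Let $\delta\le1/(12\sqrt{n\kappa K})$ and $h<H$. Fix all parameters except $\zeta_h$. Suppose a loss $\mathcal L\ge0$ satisfies $\mathcal L(\pi,x)+\mathcal L(\pi,x')\ge J(x)$ for every $x$ and every policy that the learner can return. Then, on each cell contained in the range of $x_h$, the average of $\mathbb E_{\mathcal D}\mathcal L(\hat\pi,x_h)$ is at least one quarter of the average of $J$.

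**Lemma B.2 (Roughness at all scales).** Let $\delta_k=8^{-k}$, and let $t_k>0$ satisfy $\sum_kt_k^q<\infty$. For every sufficiently large $k_0$, there is a $\delta_{k_0}\mathbb Z^n$-periodic function $f$ as in Section B.1 with the following property. For every $k\ge k_0$, with mesh size $\delta_k$, the function
$$J_k(x)=\min\big\{(f(x)+f(x')-2f(c(x)))_+,\ t_k\delta_k\big\}$$
has average at least $t_k\delta_k/4$ over a period cell.

*Proof of Theorem 6.1.* Let $\mathcal K_k$ be the set of integers $K$ with $64^{k-1}<144n\kappa K\le64^k$. For large $k$, define $t_k$ by
$$t_k\delta_k=150\,n^2\rho^{-1}\max_{K\in\mathcal K_k}r_K.$$
By monotonicity, $t_k\le C\rho^{-1}\sqrt Kr_K$ for every $K\in\mathcal K_{k-1}$. Also $\sum_{K\in\mathcal K_{k-1}}1/K\ge1$ for large $k$. Hence $\sum_kt_k^q<\infty$.

Take $f$ from Lemma B.2. Choose $k_0$ so large that whole period cells cover at least half of any axis-parallel cube of side at least $7/128$. For $K\in\mathcal K_k$ with $k\ge k_0$, use mesh size $\delta_k$ and put
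$$F_K=\frac{\mathbb E_{\mathcal D}\min\{Y_2(\hat\pi,x_2),\,t_k\delta_k\}}{t_k\delta_k}\in[0,1].$$
By (B.4), Lemma B.1 applies to the truncated loss with $J=J_k$. The prior mean of $F_K$ is thus at least $\frac12\cdot\frac14\cdot\frac14=\frac1{32}$. By (B.3),
$$\mathbb E_{\mathcal D}\mathrm{SubOpt}(\hat\pi,s)\ge\frac{1050}{32}\,r_KF_K.$$
Since $1050>32^2$, the first claim follows. The reverse Fatou lemma gives $\mathbb E\limsup_KF_K\ge1/32$. So $\limsup_KF_K\ge1/32$ with positive probability, which proves the second claim. ∎

### B.3 Proof of Corollary 6.2

Part 1 is a case of Theorem 6.1. For part 2, apply Theorem 5.1 with $p=1/\beta$. The exceptional set $X$ satisfies $\sum_{K\in X}1/(K\log K)<\infty$, so Kronecker's lemma gives $\sum_{K\in X,\,K\le N}1/K=o(\log N)$. In part 3 we have $n=1$, so both theorems apply with $p=q=2$. ∎

### B.4 Proof of Theorem 6.3

Take $n=1$ and $f=0$. The features are affine on the interval, and hence semialgebraic once the $o_j$ are placed outside it. For large $K$, use $\delta=1/(12\sqrt{\kappa K})$.

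A deterministic policy selects $v_a\in\{-1,1\}$ at each state. Therefore
$$Y_h(\pi,x)+Y_h(\pi,x')=|x-c(x)|,$$
whose average over a cell is $\delta/4$. Put
$$F_K=\frac1{(H-2)\delta}\sum_{h=2}^{H-1}\mathbb E_{\mathcal D}Y_h(\hat\pi,x_h)\in[0,1/2].$$
Fix any nondegenerate box of the free parameters $(\theta,\zeta)$. The fraction of the range of $x_h$ not covered by whole cells tends to zero, uniformly in the other parameters. By Lemma B.1, the averages of $F_K$ over the box have $\liminf$ at least $1/16$.

By the reverse Fatou lemma, $\limsup_KF_K$ has average at least $1/16$ on every box. By Lebesgue differentiation, it is at least $1/16$ almost everywhere. Both claims follow from (B.3), because $7/(32\cdot16\cdot12)>1/1000$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 4.1

Let $c_h^-$ and $c_h^+$ be the smallest and largest entries of $w_h-w_h^\pi$. They vanish at $h=H$, and
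$$U_h-c_h^+\le V_h^\pi\le U_h-c_h^-.$$
Since $0\le U_h\le V_h^\star$, formula (3.1) gives
$$\rho G_h\le\mathcal T_\mu V_h^\star-\mathcal T_\mu U_h\le\rho G_h+\mu(\Delta_h).$$
The operator $\mathcal T_\mu$ is monotone and commutes with adding constants. Therefore
$$c_{h-1}^-\ge c_h^-+\rho G_h,\qquad c_{h-1}^+\le c_h^++\rho G_h+\sum_i\mu_{h-1,i}(\Delta_h).$$
Sum over $h$ and use $c_1^-\le\mathrm{SubOpt}(\pi,s)\le\Delta_1(s)+c_1^+$. ∎

### C.2 Proof of Lemma A.1

By induction, $w_h$ and $\hat w_h$ lie in $[0,H-h+1]^d$. Each is $\theta_h$ plus a $\mathcal G_h$-measurable vector, and $\theta_h$ is independent of $\mathcal G_h$. This proves the last claim.

Let $F_i(t)=\mu_{h,i}\{s:M_s(\hat w_{h+1})>t\}$. Since $\mathcal T_\mu$ is nonexpansive in the supremum norm,
$$\|\xi_h\|_\infty\le\|\xi_{h+1}\|_\infty+\sum_i\int_0^H|\hat F_i(t)-F_i(t)|\,dt.$$
Condition on $\theta$, the other groups, and the step-$h$ state-action pairs in group $h$. Before clipping, $\hat F_i(t)-F_i(t)$ has bias at most $\sqrt d/\lambda_{\min}(\Lambda)$. Its centered part is sub-Gaussian with variance proxy at most $\sum_j(e_i^\top\Lambda^{-1}\phi_j)^2\le1/\lambda_{\min}(\Lambda)$.

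Let $N=\lfloor K/H\rfloor$. By Lemma D.1 and clipping, the $L^j$ norm of $\hat F_i(t)-F_i(t)$ is at most
$$C\sqrt{j/K}+d\,e^{-\kappa N/(8j)}\le C\sqrt{j/K}.$$
Minkowski's inequality and induction give the moment bound. Markov's inequality with $j=\log K$ gives the tail bound. ∎

### C.3 Proof of Lemma A.2

(a) The gradient is $\mathbb E\nabla F(w+u)$. We have $|\nabla F|\le1$ almost everywhere, and the laws of $w+u$ and $w+u'$ are within TV distance $\|u-u'\|_1/\sigma$.

(b) Let $a^\star$ be greedy for $w$. The function $\Psi(u)=M_s(w+u)-\langle\phi(s,a^\star),w+u\rangle$ is convex and nonnegative. Suppose $a$ is greedy for $w+u$ with $|u|\le r$, and put $v=\phi(s,a)-\phi(s,a^\star)$. Then
$$\Psi(2u)\ge2\langle v,w+u\rangle-\langle v,w\rangle\ge-\langle v,w\rangle,$$
and the right side is the loss of $a$. Let $r'=2\sqrt d\,r$. On the $\ell_1$ ball of radius $r'$, the function $\Psi$ attains its maximum at a vertex. Bounding that maximum by the sum over vertices gives
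$$L_s(w,r)\le\sum_i\big[M_s(w+r'e_i)+M_s(w-r'e_i)-2M_s(w)\big].$$
Take expectations and apply (a). ∎

### C.4 Proof of Lemma A.3

Put $b_t=t\|\nabla^2m_t\|_F$. Since $m$ is Lipschitz, $b_t\le C$. Define
$$\omega_\epsilon(x)=\frac{\epsilon}{(\epsilon+|x|)^{d+1}},\qquad\bar b_t=(\omega_\epsilon*b_t^p)^{1/p},\qquad\mathcal I(z)=\int_0^{\epsilon/2}(\epsilon/t)^{n/p}\,\bar b_t(z)\,dt.$$
The triangle inequality gives $\omega_\epsilon(x-y)\le W(x-z)^{d+1}\omega_\epsilon(z-y)$. Hence
$$\bar b_t(x)\le W(x-z)^{d+1}\,\bar b_t(z).\tag{C.1}$$
We always have $\eta\le C\epsilon$, because $|\ell_z(w)-m(w)|\le\sqrt d\,\epsilon+2|w-z|$. The points of $\mathcal Q$ within distance $2R$ of the line $\mathbb R\mathbf 1$ have volume at most $CR^2$, so they contribute at most $CR^2$ to $\int_{\mathcal Q}\eta$. Fix any other $z$, and any $w\in B(z,R)$. Steps 1–3 show that $\eta(z)\le C\mathcal I(z)$.

**Step 1: averaging along a subspace of codimension $n$.** For a subspace $L$, let $\lambda_L$ be the uniform probability measure on $L\cap B(0,\epsilon)$. We claim that for every $\tau>0$, some $L$ of codimension $n$ satisfies
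$$(m*\lambda_L)(w)\le m(w)+\tau.\tag{C.2}$$

If $n=A-1$, choose $s$ with $M_s(w)\le m(w)+\tau$. Choose $L$ orthogonal to all differences $\phi(s,a)-\phi(s,a')$. Then $M_s$ is affine on $w+L$, and (C.2) follows from $m\le M_s$.

If $n=d-2$, take $L=\mathrm{span}\{\mathbf 1,w\}$. We have $m(tw+c\mathbf 1)=t\,m(w)+c$ for all $t\ge0$ and $c\in\mathbb R$. Since $w$ is at distance at least $\epsilon$ from $\mathbb R\mathbf 1$, the function $m$ is affine on $w+(L\cap B(0,\epsilon))$. Again (C.2) follows.

**Step 2: scales below $\epsilon$.** The heat equation gives
$$m_\epsilon-m=\int_0^{\epsilon/2}4t\,\operatorname{tr}\nabla^2m_{2t}\,dt,\qquad m_{2t}=\gamma_{\sqrt3t}*m_t.$$
Therefore
$$|(m_\epsilon-m)*\lambda_L|\le C\int_0^{\epsilon/2}b_t*k_t\,dt,\qquad k_t=\gamma_{\sqrt3t}*\lambda_L.$$
The probability density $k_t$ factors over $L^\perp$ and $L$, so it is at most $Ct^{-n}\epsilon^{n-d}$ everywhere. For $|x|\ge2\epsilon$, the Gaussian tail gives $k_t(x)\le Ct|x|^{-d-1}$. Together these imply $k_t\le C(\epsilon/t)^n\omega_\epsilon$. By Jensen's inequality, $b_t*k_t\le C(\epsilon/t)^{n/p}\bar b_t$. Using (C.1), we obtain
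$$|(m_\epsilon-m)*\lambda_L|(w)\le CW(w-z)^{d+1}\mathcal I(z).\tag{C.3}$$

**Step 3: scale $\epsilon$.** For $t\in[\epsilon/4,\epsilon/2]$, we have $\nabla^2m_\epsilon=\gamma_{\sqrt{\epsilon^2-t^2}}*\nabla^2m_t$, and this Gaussian density is at most $C\omega_\epsilon$. Hence $\|\nabla^2m_\epsilon\|_F\le C\bar b_t/\epsilon$. Averaging over $t$ and using (C.1) gives
$$\|\nabla^2m_\epsilon(x)\|_F\le C\epsilon^{-2}W(x-z)^{d+1}\mathcal I(z).$$
For $|v|\le\epsilon$, Taylor's theorem now gives
$$|\ell_z(w+v)-m_\epsilon(w+v)|\le CW(w-z)^{d+3}\mathcal I(z).$$
Average over $v\sim\lambda_L$, combine with (C.2) and (C.3), and let $\tau\to0$. The constants do not depend on $L$, so $\eta(z)\le C\mathcal I(z)$.

**Step 4: summing over scales.** Let $P_\tau$ denote convolution with $\gamma_{\sqrt\tau}$. For bounded measurable $u$ and $0<\tau<1$,
$$\frac d{d\tau}P_{1-\tau}\big[(P_\tau u)^2\big]=-P_{1-\tau}\big[|\nabla P_\tau u|^2\big].$$
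Apply this to the components of $\nabla m$, integrate, and substitute $\tau=t^2$. This gives, pointwise,
$$\int_0^1P_{1-t^2}[b_t^2]\,\frac{dt}t\le\frac12.$$
Integrate against $\omega_1$, and use $P_\tau\omega_1\ge\omega_1\,\mathbb E(1+|Z|)^{-d-1}$ for $\tau\le1$. With $a(t)=(\int b_t^2\,\omega_1)^{1/p}$, we obtain
$$\int_0^1a(t)^p\,\frac{dt}t\le C.\tag{C.4}$$

Since $p\ge2$, we have $b_t^p\le Cb_t^2$. Also $\int_{\mathcal Q}\omega_\epsilon(z-y)\,dz\le C\omega_1(y)$. Hölder's inequality thus gives $\int_{\mathcal Q}\bar b_t\le Ca(t)$. With $\alpha=1-n/p>0$,
$$\int_{\mathcal Q}\mathcal I\le C\epsilon B_K,\qquad B_K=\int_0^\epsilon(t/\epsilon)^\alpha a(t)\,\frac{dt}t.$$
Finally, Jensen's inequality gives
$$\sum_K\frac{B_K^p}K\le C\int_0^1a(t)^p\sum_{K\le t^{-2}}\frac{(t\sqrt K)^\alpha}K\,\frac{dt}t.$$
The inner sum is at most $C$, so (C.4) completes the proof. ∎

### C.5 Proof of Lemma A.4

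Constants in this proof may depend on $\phi$. By Lemma D.2, $m$ is definable, and it is $C^2$ outside a closed definable null set $N_0$.

On a line parallel to $e_i$, the sets where $\partial_i\partial_jm$ is positive or negative outside $N_0$ consist of boundedly many intervals. Since $|\partial_jm|\le1$, each interval contributes at most $2$ to the integral of $|\partial_i\partial_jm|$. By Fubini's theorem and Markov's inequality, the set
$$X_\tau=[-1,H+1]^d\cap\big(N_0\cup\{\|\nabla^2m\|_F>\tau\}\big)$$
has volume at most $C/\tau$.

Enlarge $X_\tau$ by adding the segments $[-R,R]e_i$, one coordinate at a time. The intermediate sets form definable families in $(\tau,R)$, so they meet each axis-parallel line in boundedly many intervals. Each addition therefore increases the volume by at most $CR$.

Let $\chi(z)\le R$ be the least uniform distance on $B(z,R)$ between $m$ and a 1-Lipschitz affine function. For $z\in\mathcal Q$ outside the enlarged set, Taylor's theorem gives $\chi(z)\le\tau R^2$. Hence
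$$\int_{\mathcal Q}\chi\le R^2\int_0^{1/R}\min\{H^d,\ C/\tau+CR\}\,d\tau\le CR^2\log K.$$

The formula $\ell_z(w)=\mathbb E[m(z+\epsilon Z)(1+\langle Z,w-z\rangle/\epsilon)]$ reproduces affine functions. Subtract from $m$ an affine function that attains $\chi(z)$. The remainder at $z+u$ has absolute value at most $\chi(z)+2|u|\,\mathbb I\{|u|>R\}$. Consequently,
$$\eta(z)\le C\chi(z)+2\epsilon\,\mathbb E\big[(1+|Z|)|Z|\,\mathbb I\{|Z|>\log K\}\big]\le C\chi(z)+C/K.$$
Integrating over $\mathcal Q$ proves the lemma. ∎

### C.6 Proof of Lemma B.1

The instances with parameters $x$ and $x'$ have the same rewards. In the data, their transition laws differ only at step $h$ and at the pairs $(o_i,1)$ with $i\le n$. Each such pair has probability at most $4\kappa/3$.

By (B.2), the corresponding values of $\zeta_{h,i}$ differ by at most $16\delta/7$. For Bernoulli parameters in $[3/4,7/8]$, the KL divergence is at most $64/7$ times their squared difference. By the chain rule, the KL divergence between the two dataset laws is at most
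$$K\cdot n\cdot\frac{4\kappa}3\cdot\frac{64}7\Big(\frac{16\delta}7\Big)^2\le64n\kappa K\delta^2<\frac12.$$
By Pinsker's inequality, the two laws share mass at least $1/2$. Hence
$$\mathbb E_x\mathcal L(\hat\pi,x)+\mathbb E_{x'}\mathcal L(\hat\pi,x')\ge J(x)/2.$$
Average over the cell, on which $x\mapsto x'$ preserves Lebesgue measure. ∎

### C.7 Proof of Lemma B.2

Call a cell of the grid $\delta_k\mathbb Z^n$ a *$k$-cell*.

**The case $n\ge2$.** Choose $k_0\ge1$ with $\sum_{k\ge k_0}t_k^n\le1/4$. For every $k\ge k_0$, remove from each $k$-cell the concentric open cube of side $t_k\delta_k$. The remaining set $E$ is periodic and has density at least $3/4$. Let
$$f(x)=-\operatorname{dist}_\infty(x,E).$$
This function is 1-Lipschitz and takes values in $[-\delta_{k_0},0]$. At the center of a $k$-cell, $f\le-t_k\delta_k/2$. Reflection preserves measure, so at least half of all $x$ satisfy $x,x'\in E$. At these points $J_k(x)=t_k\delta_k$.

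**The case $n=1$.** It suffices to prove the lemma for a larger sequence, because $\min\{u,t\}/t$ is nonincreasing in $t$ for $u\ge0$. Replacing $t_k$ by $\sum_{j\ge k}2^{k-j}t_j$ preserves square summability. We may therefore assume $t_{k+1}\le2t_k$. Choose $k_0\ge1$ with $\sum_{k\ge k_0}t_k^2\le1/16$.

Let $\psi_k(x)=-\operatorname{dist}(x,\delta_k\mathbb Z)$. For $x$ uniform on a period, the derivatives $\psi_k'(x)$ with $k\ge k_0$ are independent uniform signs. Call a $k$-cell *active* if, on that cell,
$$\Big|\sum_{j=k_0}^lt_j\psi_j'\Big|\le\frac12\quad\text{for all }k_0\le l<k.$$
By Kolmogorov's inequality, at least $3/4$ of the $k$-cells are active. Define
$$f(x)=\sum_{k\ge k_0}t_k\psi_k(x)\,\mathbb I\{\text{the $k$-cell of $x$ is active}\}.$$
Each summand is continuous, and the series converges uniformly. The derivative of a partial sum is the random walk above, stopped when it leaves $[-1/2,1/2]$, so its absolute value is at most $3/4$. Thus $f$ is 1-Lipschitz and periodic, with values in $[-\delta_{k_0},0]$.

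Consider $f(x)+f(x')-2f(c)$ on an active $k$-cell with center $c$.

- Terms with $j<k$ are affine on the cell and contribute zero.
- Term $k$ contributes $2t_k|x-c|\le t_k\delta_k$, with average $t_k\delta_k/2$.
- Each term $j>k$ vanishes at $c$. Its contribution is nonpositive, with average at least $-t_j\delta_j/2$.

The second difference is therefore at most $t_k\delta_k$, and hence at most $J_k(x)$. Since $\sum_{j>k}t_j\delta_j\le t_k\delta_k/3$, its average on the cell is at least $t_k\delta_k/3$. As $J_k\ge0$ on inactive cells, the average of $J_k$ over a period is at least $t_k\delta_k/4$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Matrix Chernoff bound [17]).** Let $\phi_1,\dots,\phi_N\in\mathbb R^d$ be i.i.d., with $|\phi_j|\le1$ and $\mathbb E\phi_j\phi_j^\top\succeq\kappa I$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_j\phi_j\phi_j^\top\Big)\le\kappa N/2\Big)\le d\,e^{-\kappa N/8}.$$

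**Lemma D.2 (Facts on o-minimality [15]).** In an o-minimal expansion of the real field, the following hold.

1. Definability is preserved by first-order constructions, including infima, derivatives and Minkowski sums.
2. A definable function $\mathbb R^d\to\mathbb R$ is $C^2$ outside a closed definable set of measure zero.
3. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.
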